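# A Threshold for the Logarithmic Factor in Estimating the Stationary Density of a Nonlinear Heteroscedastic Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider pointwise estimation of the joint density of the $m$ lagged inputs of a nonlinear heteroscedastic autoregression with bounded, $\nu$ times differentiable coefficients and smooth noise with Student-type tails. The lag set determines three integers $\kappa<m$, $\mu$, and $d$; we assume $\kappa\ge1$. The minimax mean square error has exact order $n^{-2\nu/(2\nu+\kappa)}$ if $d<4\nu+2\kappa$, and is larger by a power of $\log n$ if $d>4\nu+2\kappa$. In the latter case, for $\mu=2$, we find the power exactly and attain it with a recursive kernel estimate. The lower bounds hold at almost every point, for sufficiently large classes of models.

## 1. INTRODUCTION. PROBLEM SETTING

Let $I$ be a known set of $m$ positive integers, let $L=\max I$, and let $X_{1-L},\dots,X_n$ be observations of the stationary process

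$$X_t=\Psi(U_t)+\Phi(U_t)\xi_t,\qquad U_t=(X_{t-i})_{i\in I}.\tag{1}$$

The $\xi_t$ are independent, with zero mean, unit variance, and common density $g$. The functions $\Psi$, $\Phi$, and $g$ are unknown.

Kitaeva and Koshkin [1] identify this model by substituting recursive kernel estimates of several functionals. The first of them, and the denominator of their semi-recursive estimates, is the density $p$ of $U_t$. Under smoothness of order $\nu$, Theorem 1 of [1] estimates $p(x)$ with mean square error (MSE) of order $n^{-2\nu/(2\nu+m)}$. This is the classical rate for an unrestricted density [2]. But $p$ is itself generated by (1), and the lags need not be consecutive. We ask how far the rate can be improved, logarithmic factors included.

Fix an integer $\nu\ge1$ and numbers $\beta\ge3$ and $B$, and put $\bar g(z)=(1+z^2)^{-\beta}$. The class $\mathcal M$ consists of the models satisfying two conditions:

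1. The partial derivatives of $\Psi$ and $\Phi$ of orders $0,\dots,\nu$ are continuous and bounded by $B$, and $\Phi\ge1/B$.
2. $g\in C^{4\nu}$, $g\ge\bar g/B$, and $|g^{(j)}(z)|\le B(1+|z|)^{-j}\bar g(z)$ for $0\le j\le4\nu$.

For large $B$, the standardized Student density $g_*$ with $2\beta-1$ degrees of freedom is admissible. The minimax MSE is

$$R_n(x)=\inf_{\hat p}\sup_{\mathcal M}\mathsf E\,(\hat p-p(x))^2 .$$

Let $\Gamma$ be the set of all sums of one or more elements of $I$, with repetitions allowed. We call $s\in\Gamma$ a *node* and the elements of $s+I$ its *parents*. Put

$$S_s=(s+I)\cap I,\qquad \kappa=\max_{s\in\Gamma}|S_s|.$$

Always $\kappa\le m-1$. We assume throughout that $\kappa\ge1$, that is, some lag is a sum of two or more lags.

A *matching* is a set of nodes whose sets $S_s$ have size $\kappa$ and are pairwise disjoint. Let $\mu$ be the largest size of a matching, and let

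$$d=\max\big\{|(s+I)\cap(s'+I)|:\ \{s,s'\}\text{ is a matching},\ s\ne s'\big\},$$

with $d=0$ if $\mu=1$. Finally, put

$$r_{n,k}=n^{-\frac{2\nu}{2\nu+\kappa}}(\log n)^{(k-1)\frac{2\nu+2\kappa}{2\nu+\kappa}} .$$

Our main result is that $R_n(x)$ has order $r_{n,1}$ when $d<4\nu+2\kappa$, and order at least $r_{n,2}$ when $d>4\nu+2\kappa$. The lower bounds are for almost every $x$ and sufficiently large $B$.

It is known that the dynamics can speed up density estimation. Root-$n$ estimates of the one-dimensional marginal density were obtained for linear processes in [3], and for parametric $\Psi$ and $\Phi$ in [4]. The closest multivariate results concern independent observations from a density that factorizes [5–7]. There, under global losses and up to logarithmic factors, the dimension in the rate is the largest number of arguments of a factor. Here $p$ is an integral of such a product over intermediate values of the process, and this integration can create a logarithm that no estimate removes. We know of no earlier determination of this factor or of its threshold.

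Several tools are borrowed. Hyperbolic crosses are standard in approximation theory [8] and have been used for densities of mixed smoothness [9]. The recursion is that of Wolverton and Wagner [10]. Multilinear correction of a pilot estimate follows the method of higher-order influence functions [11]. Lower bounds from priors that are independent over small cells go back to work on integral functionals [12, 13].

## 2. A RECURSIVE ESTIMATE AND ITS MSE

Let $V=\Gamma\cap[1,L]$. An *assignment* $\mathbf a=(\lambda_s,\gamma_s)_{s\in V}$ is a family of nonnegative integers. Its *cost* and its *reach* are

$$\|\mathbf a\|=\sum_{s\in V}(\lambda_s+2\gamma_s),\qquad l_v(\mathbf a)=\max\Big(\gamma_v,\max_{s:\,v\in S_s}\lambda_s\Big),\quad v\in I,$$

where an empty maximum is zero. For $l\in\{0,1,\dots\}^I$ put

$$|l|=\sum_v l_v,\qquad w(l)=\min\{\|\mathbf a\|:\ l(\mathbf a)\ge l\}.$$

The function $w$ depends only on $I$.

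Take an even Schwartz function $\phi$ whose Fourier transform equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\phi_j(z)=2^j\phi(2^jz)$, $K_0=\phi$, $K_j=\phi_j-\phi_{j-1}$, and $\mathbf K_l(u)=\prod_vK_{l_v}(u_v)$.

**Lemma 1** (size of the frequency blocks). *Uniformly over $\mathcal M$, $\ |\mathbf K_l*p|\le C2^{-\nu w(l)}$.*

**Lemma 2** (number of the frequency blocks).

(1) *Let $l\le l(\mathbf a)$ and $D=\kappa\|\mathbf a\|-|l|$. Then $D\ge0$, all $\gamma_s\le D$, and the nodes with $\lambda_s>D$ form a matching.*

(2) *The number of $l$ with $w(l)=W$ and $\kappa W-|l|=D$ is at most $C(D+1)^C(W+1)^{\mu-1}$.*

Let $\mathbf K^{(N)}$ be the sum of the $\mathbf K_l$ with $\kappa w(l)+|l|\le2\kappa N$. Let $N_t$ be the least positive integer with $2^{(2\nu+\kappa)N_t}\ge t\log^{\mu-1}(t+2)$. We use the recursive estimate

$$p_n(x)=\frac1n\sum_{t=1}^n\mathbf K^{(N_t)}(x-U_t)=p_{n-1}(x)-\frac1n\Big[p_{n-1}(x)-\mathbf K^{(N_n)}(x-U_n)\Big].\tag{2}$$

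**Theorem 1** (MSE of the recursive estimate). *For every $x$ and $n\ge2$,*

$$\sup_{\mathcal M}\mathsf E\,(p_n(x)-p(x))^2\le Cr_{n,\mu}.$$

## 3. THE LOWER BOUND AND THE THRESHOLD

**Theorem 2** (lower bound for all estimates). *Let $\{s_1,\dots,s_k\}$ be a matching. Suppose that either $k=1$, or*

$$\Big|\bigcap_{a=1}^k(s_a+I)\Big|>k(2\nu+\kappa).\tag{3}$$

*Then for almost every $x$ there is $B_0(x)$ such that, for $B\ge B_0(x)$,*

$$\liminf_{n\to\infty}R_n(x)/r_{n,k}>0 .$$

*This remains true if $\Phi\equiv1$ and $g=g_*$ are known.*

**Theorem 3** (removal of the logarithm). *If $d<4\nu+2\kappa$, then $R_n(x)\le Cr_{n,1}$ for every $x$.*

The estimate constructed for Theorem 3 is not recursive. The three theorems give the following statement.

**Corollary** (the threshold). *For almost every $x$ and all $B\ge B_0(x)$:*

1. *If $d<4\nu+2\kappa$, then $R_n(x)\asymp r_{n,1}$.*
2. *If $d>4\nu+2\kappa$, then $cr_{n,2}\le R_n(x)\le Cr_{n,\mu}$ for large $n$. In particular, $R_n(x)\asymp r_{n,2}$ if $\mu=2$.*
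3. *If $\mu=1$, or if some matching of size $\mu$ satisfies (3), then $R_n(x)\asymp r_{n,\mu}$ and (2) attains this order.*

Informally, the threshold arises as follows. Let $2^{(2\nu+\kappa)N}\approx n$. Two nodes of a matching contribute to $p(x)$ about $N$ products of fluctuations, with frequencies $2^j$ and $2^{N-j}$. Each product is just at the detection limit of a kernel estimate. It can be measured better by pairing observations from different times whose $d$ common parents nearly coincide. In the worst case they must coincide to within $2^{-N/2}$, and enough pairs exist when $n2^{-dN/2}\gg1$.

The proofs are collected in the Appendix.

## 4. EXAMPLES OF LAG SETS

For $I=\{1,\dots,m\}$ with $m\ge2$, we have $\kappa=m-1$ and $\mu=1$. Thus exactly one dimension is gained.

In general $d\le m-\kappa$, so there is no logarithm when $m<4\nu+3\kappa$. For the seasonal lags $\{1,12,13\}$ we have $\kappa=1$, and the order is $n^{-2\nu/(2\nu+1)}$.

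Both sides of the threshold occur in the family

$$I=\{3j,3j+1,\dots,4j\}\cup\{6j,\,7j+1\},\qquad j\ge1 .$$

The nonempty sets $S_s$ are $S_{3j}=\{6j\}$ and $S_s=\{7j+1\}$ for $3j<s\le4j$. Hence $\kappa=1$, $\mu=2$, and $d=j$. For $\nu=2$, under the conditions of the Corollary,

$$R_n(x)\asymp n^{-4/5}\quad(j\le9),\qquad R_n(x)\asymp n^{-4/5}(\log n)^{6/5}\quad(j\ge11).$$

The corresponding order in [1] is $n^{-4/(j+7)}$.

Finally, Theorem 1 is sharp on some lag set for every $\nu$, $\kappa$, and $\mu$. Choose distinct powers of ten $e_a$, $f_{ai}$, $z_j$, where $a\le\mu$, $i\le\kappa$, and $j\le\mu(2\nu+\kappa)+1$. Choose a power of ten $R$ at least 100 times larger than all of them. Let $I$ consist of the numbers

$$R+e_a,\qquad R+f_{ai},\qquad R+z_j-e_a,\qquad 2R+e_a+f_{ai}.$$

The only way to write a lag as a node plus a lag is $(R+e_a)+(R+f_{ai})$, in either order. So $I$ has the prescribed $\kappa$ and $\mu$. The nodes $R+e_a$ form a matching with the common parents $2R+z_j$, and (3) holds.

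## 5. CONCLUSION

On the class $\mathcal M$ with $\kappa\ge1$, the rate of [1] for the stationary density can be improved by a power of $n$. Whether the optimal rate contains a logarithm is decided by comparing $d$ with $4\nu+2\kappa$. When $\mu\le2$ and $d\ne4\nu+2\kappa$, the order is determined completely.

We have not settled the borderline case $d=4\nu+2\kappa$. For $\mu\ge3$ and $d>4\nu+2\kappa$, the exact power of the logarithm is found only in case 3 of the Corollary. The class $\mathcal M$ excludes Gaussian noise and unbounded coefficients. We claim no improvement for the estimation of $\Psi$ or $\Phi$.

## APPENDIX

The sign $\triangledown$ closes a proof. Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line, and do not depend on $n$ or on the model in $\mathcal M$. For a vector $y$, we write $\bar g(y)=\prod_i\bar g(y_i)$ and $\langle y\rangle=1+\|y\|_\infty$.

**Preliminaries.** The transition density $q(y\mid u)=\Phi(u)^{-1}g((y-\Psi(u))/\Phi(u))$ satisfies

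$$q(y\mid u)\ge c\bar g(y),\qquad|\partial_y^j\partial_u^\alpha q(y\mid u)|\le C\bar g(y),\quad j\le3\nu,\ |\alpha|\le\nu.\tag{A.1}$$

We call any function satisfying the second bound *regular*.

The first bound gives Doeblin's condition for the $L$-step kernel of the state $(X_t,\dots,X_{t-L+1})$. The stationary law is therefore unique and is approached in total variation at rate $C\rho^t$ from any initial state. The joint density of any fixed number of values lies between $c\bar g$ and $C\bar g$.

The process is geometrically $\varphi$-mixing. The inequality $|\operatorname{cov}(F,G)|\le2\varphi^{1/2}\|F\|_2\|G\|_2$ [14, Section 20] gives, for functions $G_t$ of $(X_t,\dots,X_{t-L})$,

$$\operatorname{Var}\sum_tG_t\le C\sum_t\mathsf EG_t^2.\tag{A.2}$$

Put $Y_s=X_{-s}$, and let $\pi$ be the density of $(Y_{L+1},\dots,Y_{2L})$. Coordinates indexed by $I$ are called *pinned*, and all others *free*. For $f=(f_s)_{s\in V}$ define

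$$T[f](y_I)=\int\prod_{s\in V}f_s(y_s\mid y_{s+I})\,\pi(y_{L+1},\dots,y_{2L})\,dy_{V\setminus I}\,dy_{L+1}\cdots dy_{2L}.\tag{A.3}$$

Since $\Gamma+I\subset\Gamma$, we have $p=T[f]$ when all $f_s=q$. In particular, $|\partial^\alpha p|\le C\bar g$ for $|\alpha|\le\nu$. In the same way, the density of $L+1$ consecutive values is Lipschitz.

**Proof of Lemma 1.** Put $\Pi_0=\phi^{\otimes m}$ and $\Pi_\lambda=\phi_\lambda^{\otimes m}-\phi_{\lambda-1}^{\otimes m}$. A regular function $f$ is the sum of its pieces $f^{\gamma,\lambda}=(K_\gamma\otimes\Pi_\lambda)*f$. Kernels of positive index have all moments zero, and $\bar g(y-z)\le C\bar g(y)\langle z\rangle^{2\beta}$. Taylor's formula thus gives

$$|f^{\gamma,\lambda}(y\mid u)|\le C2^{-\nu\lambda-j\gamma}\bar g(y),\qquad j=2\nu\text{ or }3\nu.\tag{A.4}$$

For a regular family put $f^{\mathbf a}=(f_s^{\gamma_s,\lambda_s})_{s\in V}$. Then $T[f]=\sum_{\mathbf a}T[f^{\mathbf a}]$, and

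$$|T[f^{\mathbf a}]|\le C2^{-\nu\|\mathbf a\|},\qquad \mathbf K_l*T[f^{\mathbf a}]=0\ \text{ unless }\ l_v\le l_v(\mathbf a)+c_0\text{ for all }v,\tag{A.5}$$

with an integer constant $c_0$. Indeed, for fixed free coordinates, the integrand has frequencies at most $|V|2^{l_v(\mathbf a)}$ in $y_v$. On the other hand, $K_j$ has no frequencies below $2^{j-2}$ when $j\ge1$.

Take an assignment that contributes to $\mathbf K_l*p$. Add $c_0$ to each entry, and round each entry down to the set $\{0\}\cup\{l_v:v\in I\}$. The result has reach at least $l$, hence cost at least $w(l)$. There are boundedly many possible results. Summing a geometric series above each of them proves the lemma. $\triangledown$

**Proof of Lemma 2.** List the entries of $\mathbf a$ as $a_e$. Attach to $\lambda_s$ the set $F_e=S_s$ and the price $c_e=1$. Attach to $\gamma_s$ the set $F_e=\{s\}\cap I$ and the price $c_e=2$. Then

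$$D=\sum_e(\kappa c_e-|F_e|)a_e+\sum_{v\in I}\Big(\sum_{e:\,v\in F_e}a_e-l_v\Big),$$

and every term is nonnegative. The first sum shows that an entry exceeding $D$ must be a $\lambda_s$ with $|S_s|=\kappa$. If two sets share a point $v$, the term indexed by $v$ is at least the smaller of their two entries. This proves (1).

For (2), choose an assignment attaining $w(l)$. At most $\mu$ entries exceed $D$, and their sum is determined by $W$ and the other entries. So there are at most $C(D+1)^C(W+1)^{\mu-1}$ such assignments. Given the assignment, the identity above leaves at most $D+1$ values for each $l_v$. $\triangledown$

**Proof of Theorem 1.** A block belongs to $\mathbf K^{(N)}$ exactly when $W\le N+D/(2\kappa)$. By Lemmas 1 and 2,

$$|\mathbf K^{(N)}*p-p|\le C\sum_{D\ge0}(D+1)^C\sum_{W>N+D/(2\kappa)}(W+1)^{\mu-1}2^{-\nu W}\le CN^{\mu-1}2^{-\nu N}.$$

The Fourier supports of the $\mathbf K_l$ have bounded overlap, and $\|\mathbf K_l\|_2^2\le C2^{|l|}$. Hence

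$$\|\mathbf K^{(N)}\|_2^2\le C\sum_{D\ge0}(D+1)^C\sum_{W\le N+D/(2\kappa)}(W+1)^{\mu-1}2^{\kappa W-D}\le CN^{\mu-1}2^{\kappa N}.$$

Averaging the first bound over $t\le n$ gives a bias $O(r_{n,\mu}^{1/2})$, because $\nu/(2\nu+\kappa)<1$. The second bound and (A.2) give a variance $O(n^{-1}N_n^{\mu-1}2^{\kappa N_n})=O(r_{n,\mu})$. $\triangledown$

**Proof of Theorem 2.** Take $g=g_*$ and $\Phi\equiv1$. The score $\sigma=-g'/g$ is bounded. Uniformly in $e$ and $|\psi|\le1$,

$$g(e-\psi)/g(e)=1+\psi\sigma(e)+O(\psi^2).\tag{A.6}$$

*Step 1: the base model.* For a regression function $\Psi_0$ put $e_s=y_s-\Psi_0(y_{s+I})$. Define a finite measure $\mathsf P^x$ as follows:

- the sequence $(y_s)_{s>L}$ has the stationary law;
- $y_I=x$;
- given these, $y_{V\setminus I}$ has the unnormalized density $\prod_{s\in V}g(e_s)$.

We first find $\Psi_0$ for which

$$\mathcal D=\int\prod_{a=1}^k\sigma(e_{s_a})\,d\mathsf P^x\ne0 .$$

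Start with the linear function $\Psi_0(u)=(2m)^{-1}\sum_iu_i$, and let $p_0$ be the corresponding density. Adding $\eta_a$ to the innovation at node $s_a$ translates $Y_I$ by $\eta_av_a$. Here $v_a\ne0$, because $s_a\in\Gamma$ and all coefficients are positive. Differentiating in $\eta_1,\dots,\eta_k$ gives $\mathcal D=\prod_a(-v_a\cdot\nabla)p_0(x)$.

The vector $Y_I$ is an invertible triangular transform of its own innovations plus an independent vector. Its characteristic function therefore decays exponentially, and $p_0$ is real analytic. The Fourier transform of $x\mapsto\mathcal D$ is a nonzero polynomial times this characteristic function. Thus $\mathcal D\ne0$ for almost every $x$. Fix such an $x$ with distinct coordinates.

Now replace $u_i$ by $R\tanh(u_i/R)$ in $\Psi_0$. All these functions are Lipschitz with constant $1/2$ in the maximum norm. Driven by the same innovations, their stationary solutions therefore converge in mean to the linear one as $R\to\infty$. Generating the nodes of $V\setminus I$ recursively, with $y_I=x$, expresses $\mathcal D$ as the expectation of the bounded quantity $\prod_{v\in I}g(e_v)\prod_a\sigma(e_{s_a})$. By bounded convergence, $\mathcal D\ne0$ for some finite $R$. Fix this $\Psi_0$. Take $B_0$ so that $g_*$ is admissible and the derivatives of $\Psi_0$ of orders $0,\dots,\nu$ are bounded by $B_0-1$.

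Under $\mathsf P^x$, any fixed number of free coordinates has density at most $C\bar g$. For $\Psi=\Psi_0+\psi$ put $\Lambda_s=g(e_s-\psi(y_{s+I}))/g(e_s)$, and let $J=\lceil\log^2n\rceil$. Then

$$p_\Psi(x)=\int\prod_{s\in\Gamma,\ s\le J}\Lambda_s\,d\mathsf P^x+O(\rho^J).\tag{A.7}$$

Indeed, the integral is the density of $Y_I$ at $x$ when $\Psi_0$ is used before time $-J$ and $\Psi$ from then on.

When comparing laws of samples, we may likewise start every chain at time $-n$ from the stationary law for $\Psi_0$. This costs $O(\rho^n)$ in total variation.

Choose $N$ with $2^{(2\nu+\kappa)N}\asymp n(\log n)^{k-1}$. Let $0\le\vartheta\le1$ be smooth, equal to 1 on $[-1/2,1/2]$, and zero outside $[-1,1]$. Put

$$A_a=S_{s_a}-s_a\subset I,\qquad b_{a,j}(u)=\prod_{i\in A_a}\vartheta\big(2^j(u_i-x_{s_a+i})\big).$$

We shall use the following observation. For a node $s\ne s_a$ and $i\in A_a$, the event $|y_{s+i}-x_{s_a+i}|\le h$ has $\mathsf P^x$-measure $O(h)$. Either $s+i$ is free, or it is pinned at a different value and the event is empty for small $h$.

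For $k=1$, take $\psi=\delta2^{-\nu N}b_{1,N}$ with small $\delta>0$. By (A.6), (A.7), and the observation, $p(x)$ changes by $\delta2^{-\nu N}(\mathcal D+o(1))$. The Kullback divergence is at most $C\delta^2n2^{-(2\nu+\kappa)N}\le C\delta^2$. Le Cam's two-point argument finishes this case. From now on $k\ge2$.

*Step 2: two priors.* Let $Z=\bigcap_a(s_a+I)$, $d_0=|Z|$, and $C_a=Z-s_a$. The set $Z$ is free, since the $S_{s_a}$ are disjoint.

Let $\mathcal L$ be the set of integers within $\varepsilon N/k$ of $N/k$, and put $h=2^{-\min\mathcal L}$. Let $\mathcal L_N$ be the set of $(j_1,\dots,j_k)\in\mathcal L^k$ with sum $N$. Then $|\mathcal L_N|\asymp N^{k-1}$. By (3), for small fixed $\varepsilon$, each of the quantities

$$nh^{d_0},\qquad 2^{\nu N}h^{\nu(k+1)},\qquad nh^{2\nu(k+1)+\kappa k},\qquad 2^{2\nu N}h^{d_0-\kappa}\tag{A.8}$$

is $O(n^{-c})$.

For every $a'$ with $A_{a'}\ne A_a$, choose $i\in A_{a'}\setminus A_a$. Let $\chi_a(u)$ be the product of the corresponding factors $1-\vartheta((u_i-x_{s_{a'}+i})/\varepsilon_0)$. Each such coordinate $s_a+i$ is free. We can therefore fix $\varepsilon_0>0$ so small that

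$$\mathcal D_\chi=\int\prod_a\sigma(e_{s_a})\chi_a(y_{s_a+I})\,d\mathsf P^x\ne0 .$$

For small $h$, the sets

$$E_a=\{u:\ \chi_a(u)\ne0,\ |u_i-x_{s_a+i}|\le h\text{ for }i\in A_a\}$$

are disjoint. When $A_a=A_{a'}$, this follows from the distinctness of the coordinates of $x$.

Partition $\mathsf R^Z$ into the grid cubes $Q$ of side $h$, called *cells*. Each cell receives marks $\omega_Q,\theta_{1Q},\dots,\theta_{kQ}\in\mathsf R/2\pi\mathsf Z$, independently of the other cells.

- Under prior 0, all marks are independent and uniform.
- Under prior 1, all marks except $\theta_{kQ}$ are independent and uniform, and $N\omega_Q+\sum_a\theta_{aQ}=0$.

If any one $\theta_{aQ}$ is omitted, the remaining marks have the same law under both priors.

Let $0\le\zeta\le1$ be a nonzero smooth function on $\mathsf R^Z$, of period 1 in each coordinate, vanishing near the faces of the unit cube. Put $\psi=\sum_a\psi_a$, where

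$$\psi_a(u)=\delta\,\chi_a(u)\,\zeta(u_{C_a}/h)\sum_{j\in\mathcal L}2^{-\nu j}b_{a,j}(u)\cos(j\omega_Q+\theta_{aQ}),\qquad u_{C_a}\in Q .$$

Then $\psi_a$ vanishes outside $E_a$, and $|\psi|\le Ch^\nu$.

Consider a derivative of order at most $\nu$ in which $r$ differentiations fall on $b_{a,j}$. The $j$th term is at most $C\delta2^{-(\nu-r)(j-\min\mathcal L)}$, which is summable over $j$ when $r<\nu$. When $r=\nu$, at most two terms are nonzero at any point. So $\Psi_0+\psi$ is admissible for small $\delta$.

Say that a point $u\in E_a$ *uses* the cell containing $u_{C_a}$, with *type* $a$. Let $u^1,\dots,u^k$ use the same cell with types $1,\dots,k$, and let $\mathsf E_i$ denote expectation under prior $i$. Expanding the cosines into exponentials gives $\mathsf E_0\prod_a\psi_a(u^a)=0$ and

$$\mathsf E_1\prod_a\psi_a(u^a)=2^{1-k}\delta^k2^{-\nu N}\prod_a\chi_a(u^a)\zeta(u^a_{C_a}/h)\sum_{\mathcal L_N}\prod_ab_{a,j_a}(u^a).\tag{A.9}$$

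*Step 3: separation of the values of $p(x)$.* Expand the product in (A.7) in the variables $\Lambda_s-1=O(h^\nu)$. Products of more than $k$ factors total $O((Jh^\nu)^{k+1})=o(2^{-\nu N})$, by (A.8).

A product of at most $k$ factors has the same expectation under both priors, unless its nodes use one cell with all $k$ types. In that case we apply (A.6) and (A.9). The Taylor remainders again total $o(2^{-\nu N})$. By the observation in Step 1, the tuples other than $(s_1,\dots,s_k)$ contribute $O(J^khN^{k-1}2^{-\nu N})$.

For the tuple $(s_1,\dots,s_k)$, all $b_{a,j}$ equal 1, and all nodes use the cell of $y_Z$. The periodic function $\zeta(y_Z/h)^k$ converges weakly to its mean $\bar\zeta>0$. Therefore

$$(\mathsf E_1-\mathsf E_0)\,p_\Psi(x)=\big(2^{1-k}\delta^k\bar\zeta\,\mathcal D_\chi+o(1)\big)|\mathcal L_N|2^{-\nu N}.\tag{A.10}$$

Changing the marks of a single cell $Q$ changes the integral in (A.7) by at most

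$$o_Q=C\sum_{s\in\Gamma,\ s\le J}\ \sum_a\mathsf P^x\{y_{s+C_a}\in Q\}.$$

We have $\sum_Qo_Q\le CJ$. Also $\max_Qo_Q\le CJh^{d_0-\kappa}$, because a node has at most $\kappa$ pinned parents. Under either prior, the variance of the integral is at most $\sum_Qo_Q^2$, which is $o(2^{-2\nu N})$ by (A.8). Thus $p_\Psi(x)$ concentrates near two values at distance of order $r_{n,k}^{1/2}$.

*Step 4: closeness of the sample laws.* A use of type $a$ at time $t$ has *label* $\tau=t+s_a$. Its cell is that of $(X_{\tau-z})_{z\in Z}$, and its factors $b_{a,j}$ depend on $(X_{\tau-v})_{v\in S_{s_a}}$. Labels more than $2L$ apart involve disjoint coordinates. Under all laws in this step, any fixed number of coordinates has density at most $C\bar g$.

The probability that $r$ such separated labels fall in one cell, for some choice of labels, is at most $Cn^rh^{d_0(r-1)}$. By (A.8), there is a constant $M$ such that, with probability $1-o(1)$, no cell is used more than $M$ times. Modify the chains by setting $\psi=0$ at every use of a cell after the $M$th. This changes each mixture law by $o(1)$ in total variation.

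Let $\Lambda_t$ denote the likelihood factor of the observation at time $t$ relative to $\Psi_0$. Suppose that time $t$ is one of the first $M$ uses of a cell. Let $F_i^-$ and $F_i^+$ be the $\mathsf E_i$-expectations of the product of the likelihood factors over the uses of that cell before $t$ and up to $t$, respectively.

The likelihood factorizes over the cells. Hence the conditional density of $X_t$ under mixture $i$ is the base transition density times $F_i^+/F_i^-$. At all other times it is the base transition density. Also $F_i^\pm=1+O(h^\nu)$.

Expanding as in Step 3 gives $|F_1^\pm-F_0^\pm|\le C\sum\Xi$. The sum is over the boundedly many tuples of uses of this cell, up to time $t$, with types $1,\dots,k$, and

$$\Xi=\delta^k2^{-\nu N}\sum_{\mathcal L_N}\prod_ab_{a,j_a}(u^a)+h^{\nu(k+1)}\prod_a\mathbf 1\big\{|u_i^a-x_{s_a+i}|\le h,\ i\in A_a\big\}.$$

The conditional Kullback divergence is thus at most $C\sum\Xi^2$. Each tuple is charged at most $M$ times. By the chain rule, the total divergence is at most $C\,\mathsf E\sum\Xi^2$, where the sum now covers all tuples that share a cell.

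Regard $\Xi$ as a function of its $k\kappa$ real arguments. For $j,j'\in\mathcal L_N$ we have $\sum_a\max(j_a,j_a')=N+\|j-j'\|_1/2$. Hence

$$n\int\Xi^2\le Cn\delta^{2k}2^{-(2\nu+\kappa)N}\sum_{j,j'\in\mathcal L_N}2^{-\kappa\|j-j'\|_1/2}+Cnh^{2\nu(k+1)+\kappa k}\le C\delta^{2k}+o(1).$$

Divide the labels of a tuple into groups by cutting at gaps larger than $2L$. There are $O(n^r)$ tuples with $r$ groups. Two cases arise.

- *The labels within each group coincide.* The arguments of $\Xi$ are then distinct coordinates, different from the coordinates that determine the cells. These tuples contribute at most $Cn^rh^{d_0(r-1)}\int\Xi^2\le Cn\int\Xi^2$.
- *Some group contains labels $\tau<\tau'$.* Integrating out each other group gives a factor $Ch^{d_0}$. The constraints $|X_{\tau'-z}-X_{\tau-z}|\le h$, $z\in Z$, give one more such factor; integrate the latest coordinate first. Since $\Xi\le1$ for large $n$, these tuples contribute at most $C(nh^{d_0})^r=o(1)$.

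The divergence is therefore at most $C\delta^{2k}+o(1)$, with $C$ independent of $\delta$. For small fixed $\delta$, Pinsker's inequality bounds the total variation distance by $1/2$.

Given an estimate, choose the prior whose mean of $p_\Psi(x)$ is nearer to it. The two error probabilities of this test sum to at least $1/2$. By Step 3, for some admissible model, the estimate has error at least $cr_{n,k}^{1/2}$ with probability bounded away from zero. $\triangledown$

**Proof of Theorem 3.** Choose $N$ with $2^{(2\nu+\kappa)N}\asymp n$. We need root MSE $O(2^{-\nu N})$. Call a quantity *negligible* if it is $O(n^{-c}2^{-\nu N})$ for some $c>0$.

Cut the sample into $|V|+2$ segments of length of order $n$, separated by gaps of order $n$. We clip the final estimate to an interval $[0,C]$ containing all possible values of $p(x)$. Treating the segments as independent then changes its MSE by an exponentially small amount.

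*Step 1: low frequencies.* Let $\mathbf K$ be the sum of the $\mathbf K_l$ with $|l|\le\kappa N-m\log_2N$. Then $\|\mathbf K\|_2^2\le C2^{\kappa N}$. By (A.2), the mean of $\mathbf K(x-U_t)$ over the first segment estimates $\mathbf K*p(x)$ with the required accuracy.

It remains to estimate $\mathcal Rp$, where $\mathcal Rf=f(x)-\mathbf K*f(x)$. The functional $\mathcal R$ is a signed measure whose absolute moments of each fixed order are $O(N^m)$. By (A.5),

$$\mathcal RT[f^{\mathbf a}]=0\quad\text{unless}\quad\kappa\|\mathbf a\|\ge|l(\mathbf a)|\ge\kappa N-C\log N.\tag{A.11}$$

The number of assignments of a given cost grows polynomially with the cost. So for a regular family,

$$\sum_{\mathbf a}|\mathcal RT[f^{\mathbf a}]|\le CN^C2^{-\nu N}.\tag{A.12}$$

Consequently, any part of this sum in which the bound (A.5) gains a factor $n^{-c}$ is negligible. So is the part with $\|\mathbf a\|>(1+\eta)N$, for any fixed $\eta>0$.

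*Step 2: a pilot model.* Put $b=n^{-c_1}$, and cover $[-1/b,1/b]^{L+1}$ by cubes of side $b$. From the second segment, compute the frequencies with which $L+1$ consecutive values fall in these cubes. Choose a model in $\mathcal M$ whose probabilities are within $b^{L+2}$ of all the frequencies, or an arbitrary model if there is none. Denote its densities by $\tilde q,\tilde p,\tilde\pi$.

By (A.2) and Chebyshev's inequality, the true model qualifies except with probability $O(b^{-4L-6}/n)$. For small $c_1$ this is $O(r_{n,1})$. We condition on the second segment and assume that the true model qualifies.

The two densities of $L+1$ consecutive values are Lipschitz and bounded by $C\bar g$. They therefore differ by $O(b)$ everywhere. Since $\bar g^{1/2}$ is integrable, their marginals differ by $O(b^{1/2})$. All these densities exceed $c\bar g$. Thus, on a cube of radius $n^c$, the functions

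$$(q-\tilde q)/\bar g,\qquad p/\tilde p-1,\qquad(\pi-\tilde\pi)/\bar g$$

are $O(n^{-c})$. Outside that cube they are bounded.

Apply the interpolation inequality for derivatives on unit cubes, first in $y$ and then in $u$. For some $c_2>0$, all $j\le2\nu$, and all $|\alpha|<\nu$, we obtain

$$\frac{|\partial_y^j\partial_u^\alpha(q-\tilde q)|}{\bar g(y)}+|\partial_u^\alpha(p/\tilde p-1)|\le Cn^{-c_2}\langle(y,u)\rangle.\tag{A.13}$$

Likewise $|\pi-\tilde\pi|\le Cn^{-c_2}\langle\cdot\rangle\bar g$.

Put $\Delta=(q-\tilde q)p/\tilde p$. This function is regular, and

$$\tilde q+\Delta-q=(q-\tilde q)(p/\tilde p-1).$$

In a derivative of the right side of order at most $\nu$ in $u$, each Leibniz term has a factor covered by (A.13). The pieces of this function therefore satisfy (A.4), for $j=2\nu$, with the additional factor $n^{-c_2}\langle(y,u)\rangle$. The linear weight is harmless, since $\langle z\rangle\bar g(z)$ is bounded and integrable.

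Replace $\pi$ by $\tilde\pi$ in (A.3), and then $q$ by $\tilde q+\Delta$, one node at a time. By Step 1, up to a negligible error,

$$\mathcal Rp=\sum_{A\subset V}\mathcal RT_A .$$

Here $T_A$ is (A.3) with $\tilde\pi$, with $\Delta$ at the nodes of $A$, and with $\tilde q$ at the other nodes. The term $T_\varnothing$ is known.

A linear functional $\int G\Delta\,dy\,du$ is the expectation of the observable quantity

$$\frac{G(X_t,U_t)-\int G(y,U_t)\tilde q(y\mid U_t)\,dy}{\tilde p(U_t)}.\tag{A.14}$$

By (A.2), the mean of (A.14) over a segment has variance at most $Cn^{-1}\mathcal V(G)$, where

$$\mathcal V(G)=\int G(y,u)^2\,\frac{\bar g(y)}{\bar g(u)}\,dy\,du .$$

Assign one of the remaining segments to each node $s\in V$.

*Step 3: the terms with $A=\{s\}$.* We have $\mathbf K*T_A(x)=\int G\Delta$, where

$$|G(y_s,y_{s+I})|\le C\bar g(y_{s+I})\int|\mathbf K(x-y_I)|\prod_r\bar g(y_r)\,dy_r .$$

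The product is over the coordinates in (A.3), pinned or free, outside $\{s\}\cup(s+I)$. The Cauchy–Schwarz inequality gives $\mathcal V(G)\le C\|\mathbf K\|_2^2$. So this functional is estimated without bias and with the required variance.

To estimate $T_A(x)$, split $\Delta$ into its pieces $\Delta^{\gamma,\lambda}$. Each contributes $O(2^{-\nu\lambda-2\nu\gamma})$, and its contribution has the form $\int G\Delta$. The function $|G|$ is bounded by a constant times the product of the following factors:

- $\bar g(u_i)$ for each free parent;
- $2^\lambda\langle2^\lambda(u_i-x_{s+i})\rangle^{-2\beta-2}$ for each pinned parent;
- $|K_\gamma(x_s-y)|$ if $s$ itself is pinned.

Hence $\mathcal V(G)\le C2^{\gamma+\kappa\lambda}$. Estimate the pieces with $\lambda+3\gamma/2\le N$ by (A.14), and omit the others. The sum of the standard deviations and the sum of the omitted terms are both $O(2^{-\nu N})$.

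*Step 4: sets $A$ that have at least two nodes and are not matchings.* Fix a small $\eta>0$. By Step 1, we need only consider assignments satisfying (A.11) with $\|\mathbf a\|\le(1+\eta)N$. For these, $\kappa\|\mathbf a\|-|l(\mathbf a)|\le2\kappa\eta N$ when $n$ is large.

By Lemma 2, some $s\in A$ has $\lambda_s\le2\kappa\eta N$. At that node, (A.13) gives

$$|\Delta^{\gamma_s,\lambda_s}|\le Cn^{-c_2}2^{-2\nu\gamma_s}\langle(y,u)\rangle\bar g(y).$$

This improves (A.5) by the factor $n^{-c_2}2^{2\nu\kappa\eta N}$. For small $\eta$, the whole term $\mathcal RT_A$ is negligible, and we omit it.

*Step 5: matchings $A$ with at least two nodes.* We make three truncations:

- restrict the free coordinates to $[-n^\eta,n^\eta]$;
- keep only $\gamma_s\le\gamma_0=\lfloor\eta N\rfloor$ for $s\in A$;
- keep only $\sum_{s\in A}\lambda_s\le(1+\eta)N$.

Each has a negligible effect by Step 1. The first gains the tail mass of $\bar g$, and the second uses (A.4) with $j=3\nu$.

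There remain $O(N^{|A|})$ terms, with the factor $(\phi_{\gamma_0}\otimes\Pi_{\lambda_s})*\Delta$ at each node $s\in A$. Estimate this factor by the mean of (A.14) over the segment of $s$. The segments are independent, so the resulting product estimate is unbiased.

Let $H_\lambda(y,u)$ be the summand (A.14) that estimates this factor at the point $(y,u)$. The rapid decay of $\phi$ and the bound $\tilde p\ge c\bar g$ give

$$\mathsf E|H_\lambda(y,u)H_\lambda(y',u')|\le C2^{2\gamma_0}\langle u\rangle^C\,2^{m\lambda}\prod_i\langle2^\lambda(u_i-u_i')\rangle^{-2}.\tag{A.15}$$

Fix $y_I$, and write each estimated factor as its mean plus a fluctuation. Consider the term in which the fluctuations occupy a nonempty set $A'\subset A$. Put $k=|A'|$ and $W=\sum_{s\in A'}\lambda_s$. Put $\epsilon=1$ if $A'=A$, and $\epsilon=n^{-c_2}$ otherwise. In the latter case, (A.13) supplies this factor at any node of $A\setminus A'$.

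Apply (A.2) successively in the $k$ segments. Then expand the square as a double integral over the free coordinates, and use (A.15). For each free parent $z$, integrate its second copy against the narrowest kernel in which it occurs. The second moment of the term is at most

$$C\langle y_I\rangle^Cn^{C\eta}\epsilon^2n^{-k}\,2^{mW}\prod_z2^{-\max\{\lambda_s:\ s\in A',\ z\in s+I\}},$$

where $z$ ranges over the free parents of the nodes of $A'$.

Each of these nodes has exactly $m-\kappa$ free parents, and any two share at most $d$. Also, the sum of several nonnegative numbers minus their maximum is at most the sum of their pairwise minima. The total exponent of 2 is therefore at most

$$\kappa W+d\sum_{\{s,s'\}\subset A'}\min(\lambda_s,\lambda_{s'})\le\kappa W+\frac{d(k-1)W}{2}.$$

Since $W\le(1+\eta)N$, the second moment is at most

$$C\langle y_I\rangle^Cn^{C\eta}\,2^{-2\nu N}\,\epsilon^2\big(2^{dN/2}/n\big)^{k-1}.$$

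The hypothesis $d<4\nu+2\kappa$ gives $2^{dN/2}/n\le C2^{-N/2}$. As $|A|\ge2$, either $k\ge2$ or $\epsilon=n^{-c_2}$. In both cases we gain a power of $n$ that does not depend on $\eta$. The constant in the exponent $C\eta$ does not depend on $\eta$ either, so for small $\eta$ the gain dominates.

By Minkowski's inequality, integrating against $\mathcal R$ and summing over the terms costs only a power of $N$. The root MSE in this step is thus negligible. Adding the estimates of Steps 1, 3, and 5 to $\mathcal RT_\varnothing$ proves the theorem. $\triangledown$
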